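\documentclass[aps,groupedaddress,floatfix]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\medskip\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\title{Retrieval floor and $T^{1/4}$ law in the directed polymer memory model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study Dotsenko's memory model, an elastic string attracted to one quenched Brownian trajectory of stiffness $\gamma$, in the limit of infinite length. For every attractive potential of total strength $u$ and finite second moment, the mean square retrieval error is at least $c\,(T+1/\gamma)^4/u^2$. The contact potential attains this order at all temperatures. Thus cooling at fixed $u$ never gives perfect retrieval, contrary to the replica prediction. For the contact potential we also prove that the free energy approaches its zero temperature value with a correction of exact order $T^{1/4}$. A Gaussian potential of small range $\epsilon$ gives a correction of exact order $T^{1/4}+\epsilon^{1/5}$.
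\end{abstract}

\maketitle

\section{Introduction}

Most work on one-dimensional directed polymers concerns a random potential which fills the plane (see e.g. \cite{HZ}). In the memory model of Dotsenko \cite{Dot} the disorder is a single random trajectory, which the polymer is meant to retrieve. Here we determine, up to constant factors, how good this retrieval can be.

The stored trajectory $\varphi(s)$, $0\le s\le t$, is a Brownian bridge with variance $1/\gamma$ per unit length. The dynamic string $\phi(s)$ also vanishes at both ends, and its energy is
\begin{equation}
H=D(\phi)-uL_\rho(\phi),\qquad D(\phi)=\frac12\int_0^t\dot\phi^2\,ds,\qquad L_\rho(\phi)=\int\rho(dx)\,L(\phi+x).
\end{equation}
Here $L(\phi)=\int_0^t\delta(\varphi-\phi)\,ds$ is the local time, and the shape $\rho$ of the potential is any probability measure with $\epsilon^2=\int x^2\rho(dx)<\infty$. Ref.~\cite{Dot} treats the centered Gaussian shape and the contact potential $\rho=\delta$. The partition function $Z_t\ge1$ is the average of $e^{uL_\rho/T}$ over Brownian bridges $\phi$ with variance $T$ per unit length. Put
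\begin{equation}
\kappa=T+\frac1\gamma,\qquad \theta=\frac T\kappa\in(0,1),\qquad r=\frac{\epsilon u}{\kappa^2}.
\end{equation}
We are interested in the reduced binding free energy and in the retrieval error,
\begin{equation}
p_t=\frac{\kappa^2}{u^2}\,\frac Tt\,\E\log Z_t,\qquad q_t=\frac1t\int_0^t\E\,(\phi-\varphi)^2\,ds,
\end{equation}
where $\E$ includes both the thermal and the quenched average. We write $p$ and $q$ for arbitrary limit points as $t\to\infty$, so each bound below applies to both the upper and the lower limit.

For the contact potential, the replica calculation in \cite{Dot}, eqs.~(63) and (69), gives
\begin{equation}
\label{replica}
p=\frac12,\qquad q\sim\theta^2\,\frac{\kappa^4}{u^2}.
\end{equation}
The retrieval parameter $m=1/(1+q)$ would then tend to one as $T\to0$. Both formulas turn out to fail at low temperature. In the following statements $p_0\in[\pi/4,\infty)$ is a ground state constant defined in Section III. Throughout, $c$ and $C$ denote positive universal constants, and subscripts indicate any further dependence.

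\stat{Theorem 1} {\it For all $T,\gamma,u>0$ and every shape $\rho$ with finite second moment,
\begin{equation}
\label{floor}
q\ \ge\ \frac{1}{192\,p_0^2}\,\frac{\kappa^4}{u^2}.
\end{equation}
For $\rho=\delta$ one also has $q\le C\kappa^4/u^2$.}

\stat{Theorem 2} {\it For all $T,\gamma,u>0$ and every shape $\rho$ with finite second moment,
\begin{equation}
\label{law}
c\,\theta^{1/4}\ \le\ p_0-p\ \le\ C\bigl(\theta^{1/4}+r^{1/5}\bigr).
\end{equation}
If $\rho$ is a centered Gaussian and $r$ is below a universal constant, then also $p_0-p\ge c\,r^{1/5}$.}
\medskip

The exponents have a heuristic explanation. At resolution $\tau$ the strings touch in about $\tau^{-1/2}$ intervals per unit length. Moving $\phi$ by $d$ in one of them changes the local time by about $\tau^{1/4}d^{1/2}$ and costs $d^2/\tau$. The best choice, $d=\tau^{5/6}$, gains $\tau^{2/3}$ per interval and $\tau^{1/6}$ per unit length. This gain is lost when $\tau^{2/3}<T$ or $d<\epsilon$.

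The lattice analogue of the model is the random walk pinning model \cite{BS}. Its Brownian version with a free end appears in Remark 1.10 of Berger and Lacoin \cite{BL}, who note that scaling fixes the free energy up to a function of the ratio of the two variances. Bass and Burdzy \cite{BB} proved that local time is bounded over H\"older balls of exponent above $1/2$, and we use their idea of counting only the boxes visited by both curves. Their theorem does not cover curves of finite energy, and their count loses a small power, which we cannot afford. Our decomposition by scales, with binning and counting, is close to that of Otto, Palmieri and Wagner \cite{OPW} for a line in a Brownian potential.

Sections II and III treat the zero temperature problem. Theorem 1 is proved in Section IV, and Theorem 2 in Sections V and VI. Section VII discusses the results.

\section{Local time along curves of finite energy}

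In this Section and the next, $V$ is a standard Brownian motion, $t$ is a positive integer, and $L_J(f)=\int_J\delta(V-f)\,ds$, with $L=L_{[0,t]}$. Let $g_v$ be the centered Gaussian density of variance $v$. For a deterministic continuous $f$, the variable $L_J(f)$ is the $L^2$ limit of $\int_Jg_\eta(V-f)\,ds$ as $\eta\to0$.

\subsection{One interval}

For an interval $J$ of length $\tau$ and an affine function $\ell$, define
$$
\|h\|_J=\sup_J|h|+\tau^{1/4}\sup_{s\ne s'\in J}\frac{|h_s-h_{s'}|}{|s-s'|^{1/4}},\qquad
\Omega_J(\ell,d)=\sup_{\ell'\ {\rm affine},\ \sup_J|\ell'-\ell|\le d}|L_J(\ell')-L_J(\ell)|.
$$

\stat{Lemma 1} {\it $L_J(\ell)$ has a version continuous in $\ell$. Conditionally on $V$ up to the left end of $J$, for $\lambda>0$ and deterministic $f,\ell,h$,}
\begin{eqnarray}
\label{e1}
\E\, e^{\lambda L_J(f)}&\le&2e^{\lambda^2\tau/2},\\
\label{e2}
\E\, e^{\lambda|L_J(\ell+h)-L_J(\ell)|}&\le&C\exp\bigl(C\lambda^4\tau\|h\|_J^2\bigr),\\
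\label{e3}
\E\, e^{\lambda\Omega_J(\ell,d)}&\le&C\exp\bigl(C\lambda^4\tau d^2\bigr).
\end{eqnarray}

\pf Take $J=[0,\tau]$ and an arbitrary starting point. Replacing each transition density by its maximum bounds $\E L_J(f)^k$ by $k!\int\prod_i[2\pi(s_i-s_{i-1})]^{-1/2}ds=\E|V_\tau-V_0|^k$. This gives (\ref{e1}).

By Fatou's lemma it suffices to prove (\ref{e2}) for the smoothed local times. Let $A_s$ and $\bar A_s$ be their difference and their sum up to time $s$. Put $d=\|h\|_J$ and $w_s=\E[A_\tau-A_s\,|\,V_s]$. Then $w_s$ is an average over $a$ of integrals
$$
\int_0^{\tau-s}\bigl[g_v(a+bv+h_{s+v})-g_v(a+bv)\bigr]dv,
$$
where $b$ is the slope of $\ell$. Since $|g_v'|\le1/v$, replacing $h_{s+v}$ by $h_s$ changes such an integral by at most $4d$. Moreover
$$
\int_0^\infty|g_v'(a+bv)|\,dv\le\int_0^\infty\Bigl(\frac{|a|}v+|b|\Bigr)g_v(a+bv)\,dv\le2e^{-ab-|ab|}\le2.
$$
Hence $|w|\le6d$. Now $w+A$ is a martingale and $|dA|\le d\bar A$. For $|\lambda|d\le1/12$, the drift of the positive process $(1+\lambda w)\exp(\lambda A-12\lambda^2d\,\bar A)$ is a positive multiple of
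$$
\lambda^2w\,dA-12\lambda^2d\,(1+\lambda w)\,d\bar A\le0 .
$$
So $\E\exp(\lambda A_\tau-12\lambda^2d\,\bar A_\tau)\le3/2$. The Cauchy--Schwarz inequality and (\ref{e1}) give $\E e^{\lambda A_\tau/2}\le C\exp(C\lambda^4\tau d^2)$. For $|\lambda|d>1/12$ the same bound follows from $|A|\le\bar A$ and (\ref{e1}). This proves (\ref{e2}).

The bound (\ref{e2}) is equivalent to the bounds $Ck^{3/4}\tau^{1/4}\|h\|_J^{1/2}$ on the $L^k$ norms. The lines in the definition of $\Omega_J$ have nets of mesh $2^{-i}d$ with $C4^i$ points, and $\sum_i4^{i/k}2^{-i/2}\le C$ for $k\ge8$. Kolmogorov's chaining argument therefore gives continuity and (\ref{e3}). \epf

Consequently $L$ is defined simultaneously for all polygons $\phi$ with dyadic break times, and $x\mapsto L(\phi+x)$ is the continuous occupation density of $V-\phi$.

\subsection{Sketch of a curve}

A {\it random curve} is a random element $\phi$ of $H^1[0,t]$ with
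$$
R=t+\E\bigl[\phi(0)^2+D(\phi)\bigr]<\infty .
$$
It may depend on the whole of $V$ and on additional randomness. Bounds valid for all random curves give bounds on expected suprema: choose the best of finitely many curves and exhaust a countable dense set.

Let $\tau_n=2^{-n}$, and let $\phi_n$ be the linear interpolation of $\phi$ at the multiples of $\tau_n$. For a dyadic interval $I$, let $a_I$ be the value of $\phi$ at the midpoint minus the mean of its values at the ends. The mean energy at level $i$ is
$$
D_i=\E\bigl[D(\phi_{i+1})-D(\phi_i)\bigr]=\E\sum_{|I|=\tau_i}2a_I^2/\tau_i .
$$

Let $\Pi_0$ be the partition of $[0,t]$ into unit cells. We obtain $\Pi_{n+1}$ from $\Pi_n$ by bisecting each cell $J$ of length $\tau_n$ for which the ranges satisfy $\dist(V(J),\phi(J))\le\sqrt{\tau_n}$. Cells of $\Pi_n$ of length $\tau_n$ are called {\it small}, and $\sum'_J$ denotes a sum over them. On the other cells $V$ meets neither $\phi$, nor its chord, nor $\phi_j$ with $j\ge n-1$.

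Given a mesh $d>0$, round the value of $\phi$ at each point of $\Pi_n$ to a neighboring point of $d\mathbb Z$, at random and without bias. Let $\tilde\phi$ be the polygon through the rounded values. The pair $\sigma=(\Pi_n,\tilde\phi)$ is the {\it sketch} of depth $n$. Define
\begin{equation}
K_n=\E\,\#\Pi_n,\qquad S_n=K_n+\E\sum_y\log(1+y^2/d^2),
\end{equation}
where $y$ runs over $\phi(0)$, the increments $\phi(k+1)-\phi(k)$, and the numbers $a_I$ of the intervals bisected in forming $\Pi_n$.

Suppose that a random variable $\Phi_\sigma$ is given for each possible sketch. Then
\begin{equation}
\label{select}
\E\,e^{\Phi_\sigma}\le e^{C\#\Pi_n}\ \mbox{ for every fixed }\sigma
\qquad\Longrightarrow\qquad \E\,\Phi_{\sigma(\phi)}\le C'S_n .
\end{equation}
This is a weighted union bound. Generate a partition by tossing a fair coin for each possible bisection, which takes at most $2\#\Pi_n$ tosses. Then generate the integers $\tilde\phi(0)/d$, $(\tilde\phi(k+1)-\tilde\phi(k))/d$ and $2\tilde a_I/d$, giving the value $j$ a probability proportional to $(1+j^2)^{-1}$. The resulting probabilities $w(\sigma)$ satisfy $\E\log[1/w(\sigma(\phi))]\le CS_n$. Evaluated at $\sigma(\phi)$, the quantity $w(\sigma)e^{\Phi_\sigma-C\#\Pi_n}$ has mean at most $\sum_\sigma w(\sigma)=1$, and Jensen's inequality gives (\ref{select}). If $\Phi$ is indexed by the partition alone, $S_n$ may be replaced by $K_n$.

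For $n\ge1$ put
$$
\Delta_n=\E\sum\nolimits'_J\Bigl(|L_J(\phi_n)-L_J(\tilde\phi)|+|L_J(\phi_{n-1})-L_J(\tilde\phi)|\Bigr)
\ \ge\ \E\sum_{|J|=\tau_n}|L_J(\phi_n)-L_J(\phi_{n-1})| .
$$
On a small cell with parent $I$, both $\phi_n$ and $\phi_{n-1}$ are affine and lie within $3d+|\tilde a_I|$ of $\tilde\phi$. This radius is determined by the sketch and is at most $5d+|a_I|$. For a fixed sketch, apply (\ref{e3}) to the small cells in succession, and then use (\ref{select}). For every $\lambda>0$ this yields
\begin{equation}
\label{incr}
\Delta_n\le C\lambda^{-1}S_n+C\lambda^3\tau_n\bigl(d^2K_n+\tau_nD_{n-1}\bigr).
\end{equation}
Similarly, for $d=1$, eqs.~(\ref{e1}) and (\ref{e3}) give $\E L(\phi_n)\le C\lambda^{-1}S_n+C_{n,\lambda}t$. In this case $S_n\le C_nR$, so for every $\eta>0$
\begin{equation}
\label{crude}
\E L(\phi_n)\le\eta R+C_{n,\eta}\,t .
\end{equation}

\stat{Lemma 2} {\it Suppose that $V-\phi$ has an occupation density with $\E L(\phi+x)\le C(Q+x^2)$ for all $x$, where $Q\ge R$. Then, for $d=\tau_n^\alpha$ with $\alpha\in\{3/4,5/6\}$ and for $0<\eta\le1$,}
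\begin{equation}
\label{count}
K_n\le CQ\tau_n^{-1/2},\qquad S_n\le C_\eta Q\tau_n^{-1/2}+\eta\sum_{i<n}\tau_i^{1-2\alpha}D_i .
\end{equation}

\pf The oscillation of $V$ has Gaussian tails, so (\ref{select}) for partitions gives $\E\sum'_J(\osc_JV)^2/\tau_n\le CK_n$. On average, therefore, at most $CA^{-2}K_n$ small cells have $\osc_JV>A\sqrt{\tau_n}$. At most $2D(\phi)$ small cells have $\osc_J\phi>\sqrt{\tau_n}$. On every other small cell which is bisected, $|V-\phi|\le(A+2)\sqrt{\tau_n}$ throughout. The number of these is at most $\tau_n^{-1}\int_{|x|\le(A+2)\sqrt{\tau_n}}L(\phi+x)\,dx$. Hence
$$
K_{n+1}\le(1+CA^{-2})K_n+C_AQ\tau_n^{-1/2},\qquad K_0=t .
$$
Fixing $A$ with $1+CA^{-2}<\sqrt2$ proves the first bound. For the second, use
$$
\log(1+a_I^2/d^2)\le2(n-i)+\log(1/\eta)+\eta a_I^2\tau_i^{-2\alpha},\qquad |I|=\tau_i .
$$
On average at most $K_{i+1}$ intervals are bisected at level $i$, and the other terms of $S_n$ contribute at most $K_n+C(n+1)R$. Summing over $i<n$ proves the claim. \epf

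\subsection{Removal of the cutoff}

\stat{Proposition 1} {\it Almost surely, for every dyadic $J$, the functionals $L_J(\phi_n)$ converge uniformly on bounded subsets of $H^1[0,t]$. The limit $L_J(\phi)$ is continuous, and $x\mapsto L_J(\phi+x)$ is the occupation density of $V-\phi$ on $J$. Moreover}
\begin{equation}
\label{sup}
\E\sup_{\phi\in H^1}\bigl[L(\phi)-D(\phi)-\phi(0)^2\bigr]\le Ct .
\end{equation}

\pf Let $M_j\ge0$ be the left side of (\ref{sup}) restricted to polygons $\phi=\phi_j$. It is finite by (\ref{crude}). For a random polygon of this kind $\E L(\phi+x)\le M_j+2R+2x^2$, so Lemma 2 applies with $Q=M_j+R$. Taking $\alpha=3/4$ in (\ref{count}) and $\lambda=\tau_n^{-5/8}$ in (\ref{incr}), we get
\begin{equation}
\label{apriori}
\Delta_n\le C\tau_n^{1/8}(M_j+R).
\end{equation}
Choose a universal $n_0$ with $C\sum_{n>n_0}\tau_n^{1/8}\le1/2$, and use (\ref{crude}) at level $n_0$ with $\eta=1/2$. This gives $\E L(\phi)\le R+M_j/2+Ct$. Thus $M_j\le M_j/2+Ct$, and $M_j\le Ct$ uniformly in $j$.

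Interpolation maps the ball $\phi(0)^2+D(\phi)\le b$ into itself. By (\ref{apriori}) with $j=n$, the expected supremum of $\sum_{|J|=\tau_n}|L_J(\phi_n)-L_J(\phi_{n-1})|$ over this ball is at most $C\tau_n^{1/8}(t+b)$. This is summable. Continuity, the occupation formula and the bound on $M_j$ pass to the limit. \epf

In particular, (\ref{count}) holds for every random curve with $Q=R$. A cell of $\Pi_n$ of length $\tau_i$ belongs to $\Pi_i$, so also
\begin{equation}
\label{logsum}
\E\sum_{J\in\Pi_n}\Bigl(1+\log\frac{|J|}{\tau_n}\Bigr)\le\sum_{i\le n}(1+n-i)K_i\le CR\,\tau_n^{-1/2}.
\end{equation}

\section{Zero temperature limit}

Define
\begin{equation}
G_t=\E\sup_{\phi\in H^1[0,t]}\bigl[L(\phi)-D(\phi)\bigr],
\end{equation}
and let $G_t^{\rm pin}$ be the same quantity under the constraints $\phi(0)=V_0$, $\phi(t)=V_t$. The latter is superadditive, and it is at most $Ct$ by (\ref{sup}). Thus $p_0=\lim G_t^{\rm pin}/t$ exists and is finite.

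The constraints do not change the limit. In $G_t$ we may restrict to curves which meet $V$, since the others do no better than $\phi\equiv0$. Extend $V$ to $[-1,t+1]$. Keep such a curve between two dyadic times which enclose its contacts arbitrarily tightly, and join it by straight segments to $V_{-1}$ and $V_{t+1}$. No local time is lost. In the limit the first segment costs at most $\sup_{0\le s\le t}(V_s-V_{-1})^2/[2(s+1)]$. By Doob's inequality on dyadic ranges of $s+1$, the mean of this cost is $O(\log t)$, and the last segment is the same. So $G_t^{\rm pin}\le G_t\le G_{t+2}^{\rm pin}+O(\log t)$. Together with Brownian scaling this gives
\begin{equation}
\label{G}
G_t=p_0t+o(t),\qquad \E\sup_\phi\bigl[2L(\phi)-D(\phi)\bigr]=G_{4t}.
\end{equation}

For an explicit bound, let $\phi$ interpolate $V$ at the multiples of $b=2/\pi$. On each segment $V-\phi$ is a Brownian bridge, with mean local time $\sqrt{\pi b/2}=1$, while the mean energy is $1/2$. Hence
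\begin{equation}
p_0\ge\frac1{2b}=\frac\pi4 .
\end{equation}

The next statement says that a nearly optimal curve is well described by a short sketch.

\stat{Proposition 2} {\it Let $n\ge1$, and let a random curve satisfy $\E\phi(0)^2\le t$ and $\E[L(\phi)-D(\phi)]\ge G_t-\tau_n^{1/6}t$. Then its sketch of depth $n$ and mesh $d=\tau_n^{5/6}$ satisfies}
\begin{eqnarray}
\label{near1}
&&S_n\le C\tau_n^{-1/2}t,\qquad \E D(\phi-\tilde\phi)\le C\tau_n^{1/6}t,\\
\label{near2}
&&\E\Bigl[\sum\nolimits'_JL_J(\tilde\phi)-D(\tilde\phi)\Bigr]\ge G_t-C\tau_n^{1/6}t .
\end{eqnarray}

\pf From $D=(2L-D)-2(L-D)$ and (\ref{G}) we get $R\le Ct$. At each depth $j$, use (\ref{count}) with $\alpha=5/6$ and (\ref{incr}) with $\lambda=\nu\tau_j^{-2/3}$. Choose $\nu$ small, and then the parameter $\eta$ of (\ref{count}) smaller still. For any $\eta'>0$ we obtain
\begin{equation}
\label{sharp}
\Delta_j\le C_{\eta'}\tau_j^{1/6}t+\eta'\sum_{i<j}(\tau_j/\tau_i)^{2/3}D_i .
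\end{equation}
Let $\bar D_k=\sum_{i\ge k}D_i=\E[D(\phi)-D(\phi_k)]$. Since $\E[L(\phi_k)-D(\phi_k)]\le G_t$, for $k\le n$ we have
\begin{equation}
\label{tail}
\bar D_k\le\tau_n^{1/6}t+\sum_{j>k}\Delta_j\le C_{\eta'}\tau_k^{1/6}t+C\eta'\sum_{i\le k}(\tau_k/\tau_i)^{2/3}\bar D_i .
\end{equation}
Thus $N=\max_{k\le n}\tau_k^{-1/6}\bar D_k$ obeys $N\le C_{\eta'}t+C\eta'N$. Fixing a small $\eta'$ gives $\bar D_k\le C\tau_k^{1/6}t$ for all $k\le n$. Substituting this in (\ref{count}), (\ref{sharp}) and (\ref{tail}), we find $S_n\le C\tau_n^{-1/2}t$ and $\sum_{j\ge n}\Delta_j\le C\tau_n^{1/6}t$.

Let $\psi$ interpolate the exact values of $\phi$ at the points of $\Pi_n$. Then $L(\psi)=L(\phi_n)$, and the comparison used in (\ref{tail}) gives $\E D(\phi-\psi)=\E[D(\phi)-D(\psi)]\le C\tau_n^{1/6}t$. Also $\E D(\psi-\tilde\phi)\le CK_nd^2/\tau_n\le C\tau_n^{1/6}t$. This proves (\ref{near1}).

The rounding is unbiased, so $\E D(\tilde\phi)=\E D(\psi)+\E D(\psi-\tilde\phi)\le\E D(\phi)+C\tau_n^{1/6}t$. Finally, $\E\sum'_JL_J(\tilde\phi)\ge\E L(\phi)-\sum_{j\ge n}\Delta_j$, which proves (\ref{near2}). \epf

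\section{Retrieval error}

We return to $T>0$. Measure $s$ in units of $\kappa^3/u^2$, displacements in units of $\kappa^2/u$, and energies in units of $\kappa$. In these {\it reduced units} $u=\kappa=1$, $T=\theta$ and $\epsilon=r$. They are used below unless stated otherwise. When a bound of Section III is needed for noninteger $t$, we prolong the curve by a constant.

Write $\varphi_s=W_s-sW_t/t$, where $W$ is a Brownian motion of variance $1/\gamma$. After adding $sW_t/t$ to both strings, the quenched trajectory is $W$, and the free dynamic string is a bridge $X$ from $0$ to $W_t$.

We use F\"ollmer's representation \cite{Fol,Leh} in the following form. Let $P$ be the law of Brownian motion of variance $T$ on $[0,t]$, and let $\mu$ have a positive density and finite relative entropy ${\cal H}(\mu|P)$. Under $\mu$ the path is $\sqrt TB+h$, where $B$ is a standard Brownian motion, $h$ is adapted, $h_0=0$, and
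\begin{equation}
\label{follmer}
\frac{d\mu}{dP}=\exp\Bigl(\frac1{\sqrt T}\int\dot h\,dB+\frac{D(h)}T\Bigr),\qquad \E_\mu D(h)=T\,{\cal H}(\mu|P).
\end{equation}
We apply this to Gibbs measures conditionally on $W$. Their entropies are bounded uniformly in $W$, by (\ref{e1}) for the dynamic string. (For a bridge, use that each half has a bounded density with respect to Brownian motion.) Since $B$ is Brownian given $W$, it is independent of $W$. Therefore
\begin{equation}
V=W-\sqrt T\,B
\end{equation}
is a standard Brownian motion, to which Sections II and III apply.

\subsection{Arbitrary attractive potential}

Represent the original bridge as $\phi_s=Y_s-sY_t/t$, with $Y$ of law $P$, and apply (\ref{follmer}) to the Gibbs law of $Y$. Then $\varphi-\phi=V-\hat h$, where $\hat h_s=h_s+s(V_t-h_t)/t$ and $D(\hat h)\le D(h)+V_t^2/2t$. With local times taken along $V$,
$$
0\le T\,\E\log Z_t=\E\bigl[L_\rho(\hat h)-D(h)\bigr]\le\E\bigl[L_\rho(\hat h)-D(\hat h)\bigr]+\tfrac12 .
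$$
By (\ref{G}), $\E[2L(\hat h+x)-D(\hat h)]\le G_{4t}$ for every $x$. Averaging this over $\rho$ gives $\E D(\hat h)\le G_{4t}+1$, and hence
\begin{equation}
\sup_x\ \frac1t\,\E L(\hat h+x)\le\frac{G_{4t}+1/2}t=4p_0+o(1).
\end{equation}
The function on the left is the probability density of $\varphi-\phi$ at a uniformly chosen point $s$. A density bounded by $A$ has second moment at least $1/(12A^2)$. This proves (\ref{floor}).

\subsection{Contact potential}

Let $\rho=\delta$. Expanding $e^{L/T}$ in powers of $L$, as is done on the lattice in \cite{BS}, represents the Gibbs measure as a mixture. One chooses {\it marks} $0=s_0<s_1<\dots<s_{k+1}=t$ with weight
$$
T^{-k}\prod_{i=0}^kg_{T(s_{i+1}-s_i)}(W_{s_{i+1}}-W_{s_i})\;ds_1\cdots ds_k ,
$$
and joins the points $(s_i,W_{s_i})$ by independent free bridges. We show that long gaps between marks are rare, uniformly in $T\in(0,1)$.

Let $I_k=[kb,(k+1)b)$ and $\omega_k=\osc_{I_k}W$, where the constant $b$ will be chosen below. Let $E_{ij}$ be the event that there are two consecutive marks with the first in $I_i$ and the second in $I_j$. Suppose that $N=j-i\ge4$, and condition on the marks outside $I=I_{i+1}\cup\dots\cup I_{j-1}$. If the nearest ones are $s\in I_i$ and $s'\in I_j$, the probability that $I$ has no marks is $1/Z'$. Here $Z'$ is the average of $e^{L_I/T}$ over the free bridge from $(s,W_s)$ to $(s',W_{s'})$.

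Restrict this bridge by $|X-W|\le\sqrt{Tb}$ at the times $(i+2)b,\dots,(j-1)b$. Together with $s$ and $s'$, these times have spacings in $[b,2b]$. Multiplying the Gaussian transition densities shows that the restriction has probability at least $\exp(-CN-2\sum_{k=i}^j\omega_k^2/Tb)$. Given the restricted values, the mean local time in $I_k$, for $i+2\le k\le j-2$, is at least $c\zeta_k$, where
$$
\zeta_k=\frac1{\sqrt{Tb}}\,\Bigl|\bigl\{v\mbox{ in the middle third of }I_k:\ |W_v-\ell_k(v)|\le\sqrt{Tb}\bigr\}\Bigr|
$$
and $\ell_k$ is the chord of $W$ on $I_k$. Jensen's inequality gives, uniformly in $s$ and $s'$,
\begin{equation}
\label{gap}
T\log Z'\ge c\sum_{k=i+2}^{j-2}\zeta_k-CN-\frac2b\sum_{k=i}^j\omega_k^2 .
\end{equation}

The $\zeta_k$ are independent and nonnegative. The variance of $W-\ell_k$ is at most $b$, so $\E\zeta_k\ge c\sqrt b$. Also $\E\zeta_k^2\le Cb$. For $T\ge1/2$ this holds because $\zeta_k\le\sqrt{2b}$. For $T<1/2$ it holds because the two-point density of $W-\ell_k$ on the middle third is at most $C(b|v-v'|)^{-1/2}$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we see that the first sum in (\ref{gap}) exceeds $cN\sqrt b$ except with probability $e^{-cN}$. The independent variables $\omega_k^2/b$ have a uniformly bounded exponential moment.

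For a large universal $b$, the right side of (\ref{gap}) therefore exceeds $N$ except with probability $Ce^{-cN}$. Since $T<1$, the averaged probability of $E_{ij}$ is at most $Ce^{-cN}$. After increasing $C$, this holds for all $N\ge0$.

The gaps from $I_i$ to $I_j$ have total length at most $(N+1)b$. On them, the conditional mean of $(X-W)^2$ is at most $(N+1)b+(\sum_{k=i}^j\omega_k)^2$. The Cauchy--Schwarz inequality now gives, for $t\ge1$,
$$
t\,q_t\le Ct\sum_{N\ge0}(N+1)^3e^{-cN}\le Ct .
$$
This completes the proof of Theorem 1.

\section{Low temperature correction}

\subsection{Trial measure}

Here we prove the right inequality in (\ref{law}). Since $p\ge0$, we may assume that $\theta$ and $r$ are small. In this subsection only, we use units with $\gamma=u=1$. Then $T=\theta/(1-\theta)$, $\epsilon=r(1+T)^2$ and $p_t\ge Tt^{-1}\E\log Z_t$, and we take $V=W$.

Let $n\ge1$ be the largest integer with $\tau_n\ge\max(T^{3/2},\epsilon^{6/5})$. With $d=\tau_n^{5/6}$ we have $\sqrt{T\tau_n}\le d$ and $\epsilon\le d$. Choose a pinned random curve with $\E[L-D]\ge G_t^{\rm pin}-1$. For large integer $t$, Proposition 2 applies to it. Its sketch has $\tilde\phi(0)=0$ and $|\tilde\phi(t)-W_t|\le d$.

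Consider a system of real length $t'\in[t+1,t+2]$. On $[0,t]$ its free bridge has density $g_{T(t'-t)}(W_{t'}-X_t)/g_{Tt'}(W_{t'})$ with respect to $P$. Make the Cameron--Martin shift $X=\tilde\phi+\sqrt TB$, and restrict $B$ to the event
$$
{\cal A}_\sigma=\bigl\{|B_s|\le\sqrt{\tau_n}\ \mbox{ at all points of }\Pi_n\bigr\}.
$$
Its probability is at least $\prod_{J\in\Pi_n}c\,(\tau_n/|J|)^{1/2}$. On this event the bridge density is at least $\exp[-(|W_{t'}-W_t|+2)^2/2T]$.

Let $\langle\cdot\rangle_\sigma$ be the average over $h=\sqrt TB+x$, where $B$ is conditioned on ${\cal A}_\sigma$ and $x$ is independent with law $\rho$. The event is symmetric, so the term $\int\dot{\tilde\phi}\,dB$ of the shift has mean zero. Jensen's inequality and (\ref{logsum}) give
\begin{equation}
\label{trial}
T\,\E\log Z_{t'}\ge\E\Bigl[\sum\nolimits'_J\bigl\langle L_J(\tilde\phi+h)\bigr\rangle_\sigma-D(\tilde\phi)\Bigr]-CT\tau_n^{-1/2}t-C .
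\end{equation}
For a fixed sketch, the law of $h$ does not involve $W$, and $\langle\|h\|_J^2\rangle_\sigma\le Cd^2$ on each small cell. Take $\lambda=\tau_n^{-2/3}$, so that $\lambda^4\tau_nd^2=1$. Apply (\ref{e2}) to the small cells for each fixed $h$, dividing by its right side, and then use Jensen's inequality in $h$. It follows that
$$
\Phi_\sigma=\lambda\sum\nolimits'_J\bigl\langle|L_J(\tilde\phi+h)-L_J(\tilde\phi)|\bigr\rangle_\sigma
$$
satisfies the hypothesis of (\ref{select}). Removing $h$ from (\ref{trial}) thus costs at most $C\tau_n^{2/3}S_n\le C\tau_n^{1/6}t$. By (\ref{near2}) and $T\le\tau_n^{2/3}$,
\begin{equation}
p\ge p_0-C\tau_n^{1/6}\ge p_0-C\bigl(\theta^{1/4}+r^{1/5}\bigr).
\end{equation}

\subsection{Local improvement of a curve}

For the opposite inequality we show that a thermal path can always be improved. Let $\Lambda_J$ be the tent of height one on a dyadic interval $J$ of length $\tau$, and define
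\begin{equation}
\Gamma_J(\phi)=\sup_{a\ge0}\Bigl[\tfrac12L_J(\phi+a\Lambda_J)+\tfrac12L_J(\phi-a\Lambda_J)-L_J(\phi)-\frac{2a^2}\tau\Bigr]\ \ge0 .
\end{equation}
The bracket is the change of $L-D$ averaged over the two signs, because the cross terms in $D$ cancel. Choosing the better sign in each small cell, we get for every random curve
\begin{equation}
\label{improve}
\E\sum\nolimits'_J\Gamma_J(\phi)\le G_t-\E\bigl[L(\phi)-D(\phi)\bigr].
\end{equation}
Note that $L_J(\phi)$ and $\Gamma_J(\phi)$ depend only on the difference $V-\phi$ on $J$.

\stat{Lemma 3} {\it For every $A>0$ there are $A'\ge1$ and $\tau_*>0$ such that
$$
\Psi_J(\phi)=A\tau^{-1/2}L_J(\phi)-A'\tau^{-2/3}\Gamma_J(\phi)
$$
satisfies $\E\,e^{\Psi_J(\ell)}\le2$ for all $\tau\le\tau_*$ and all affine $\ell$, conditionally on $V$ up to the left end of $J$.}

\pf Suppose that the bound fails along a sequence with $A'\to\infty$ and $\tau\to0$. Rescale $J$ to $[0,1]$, so that $V-\ell$ becomes $z_s=B_s+x+bs$, and let ${\cal L}$ be the local time of $z$ at zero. The variables $e^{\Psi_J}\le e^{A{\cal L}_1}$ are uniformly integrable by (\ref{e1}). If $|x|+|b|\to\infty$ along a subsequence, then $\E{\cal L}_1=\int_0^1g_s(x+bs)\,ds\to0$, which is a contradiction. So we may assume that $(x,b)$ converges.

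Put $\eta=\tau^{1/3}$ and $a=v\tau^{5/6}$, so that the rescaled tent is $v\eta\Lambda$. By Tanaka's formula, $\tau^{-2/3}$ times the bracket defining $\Gamma_J$ equals
$$
\eta^{-1/2}\int_0^1{\bf 1}_{\{|z|<v\eta\Lambda\}}\bigl(\sgn z\,dz-v\eta\,d\Lambda\bigr)-2v^2=M_v(1)-2v^2+O_{L^1}(\eta^{1/2}),
$$
where $M_v(s)=\eta^{-1/2}\int_0^s{\bf 1}_{\{|z|<v\eta\Lambda\}}\sgn z\,dB$. Approximate $\Lambda$ from above and below by dyadic step functions, and use the continuity in Lemma 1. The quadratic covariations then satisfy
$$
[M_v,M_{v'}]_s\to2\min(v,v')\int_0^s\Lambda\,d{\cal L},\qquad [M_v,B]_s\to0
$$
in probability, where ${\cal L}$ now refers to the limiting line.

We use the stable martingale limit theorem (\cite{JS}, Theorem IX.7.3). It states that Brownian stochastic integrals whose mutual covariations converge in probability to continuous limits, and whose covariations with $B$ tend to zero, converge jointly with $B$. Given $B$, the limit is centered Gaussian with the limiting covariations as covariances. (For constant shifts of the level, this limit for local times is due to Yor \cite{Yor}.) Thus finitely many $M_v(1)$ converge, jointly with ${\cal L}_1$, to $\chi B'_v$. Here $\chi^2=2\int_0^1\Lambda\,d{\cal L}$, and $B'$ is an independent Brownian motion. For any finite set $F\subset[0,\infty)$ containing $0$ and any fixed $A''>0$, it follows that
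$$
\limsup\E\,e^{\Psi_J}\le\E\exp\Bigl(A{\cal L}_1-A''\max_{v\in F}\,(\chi B'_v-2v^2)\Bigr).
$$
On $\{{\cal L}_1>0\}$ we have $\chi>0$, and then $\sup_v(\chi B'_v-2v^2)>0$ almost surely. Let $F$ increase to a dense set, and then let $A''\to\infty$. The right side tends to the probability that ${\cal L}_1=0$. This is at most one, a contradiction. \epf

\subsection{Thermal paths are not optimal}

We return to reduced units. Let $Z_t^*$ be the partition function with a free end, that is, with $X$ of law $P$. It increases with $t$. Expanding the exponential as in Section IV bounds the weighted transition density over the last unit of length by
$$
\sum_{k\ge0}T^{-k}\int\prod_{i=0}^k\bigl[2\pi T(s_{i+1}-s_i)\bigr]^{-1/2}ds_1\cdots ds_k=C_T<\infty,
$$
for any $\rho$ and any endpoints. Hence $Z_t\le C_TZ_t^*/g_{Tt}(W_t)$, and at fixed $T$
\begin{equation}
\label{free}
\E\log Z_t\le\E\log Z_t^*+O(\log t).
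\end{equation}
It suffices to bound $Z_t^*$ for integer $t$.

Write $X=\sqrt TB+h$ under the Gibbs measure with a free end, as in (\ref{follmer}). Let $x$ be independent with law $\rho$, and consider the random curve $\phi=h+x$ in the environment $V=W-\sqrt TB$. Then
\begin{equation}
\label{deficit}
T\,\E\log Z_t^*=\E\bigl[L(\phi)-D(\phi)\bigr]=G_t-\xi t,\qquad\xi\ge0 .
\end{equation}
Let $\tau_n\le\min(T^{3/2},\tau_*,4^{-6})$, where $\tau_*$ comes from Lemma 3 with a universal $A$ to be fixed below. Suppose that $\xi\le\tau_n^{1/6}$. For large $t$, Proposition 2 then applies, and $\E L(\phi)\ge t/2$ because $p_0>3/4$.

Fix a sketch $\sigma$, so that $\tilde\phi$ is deterministic, and put
$$
k=\frac{\dot\phi-\dot{\tilde\phi}}{\sqrt T},\qquad {\cal E}_\pm=\exp\Bigl(\pm\int k\,dB-\frac12\int k^2ds\Bigr).
$$
The process $k$ is adapted, so $\E{\cal E}_+\le1$. By (\ref{follmer}) and the Cameron--Martin formula, ${\cal E}_-$ is the density of the law under which $X-\tilde\phi+\tilde\phi(0)$ has law $P$ and is independent of $W$ and $x$. Under this law, $V-\phi=W-X-x$ is a standard Brownian motion minus $\tilde\phi$, up to an independent constant. Lemma 3, applied to the small cells in succession, gives
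$$
\E\Bigl[{\cal E}_-\exp\sum\nolimits'_J\Psi_J(\phi)\Bigr]\le2^{\#\Pi_n}.
$$
Since $({\cal E}_+{\cal E}_-)^{1/2}=e^{-D(\phi-\tilde\phi)/T}$, the Cauchy--Schwarz inequality shows that
$$
\Phi_\sigma=\frac12\sum\nolimits'_J\Psi_J(\phi)-\frac1TD(\phi-\tilde\phi)
$$
satisfies $\E e^{\Phi_\sigma}\le2^{\#\Pi_n/2}$. Now evaluate $\Phi$ at the actual sketch of $\phi$. From (\ref{select}), (\ref{near1}) and $T\ge\tau_n^{2/3}$ we get
$$
\E\sum\nolimits'_J\Psi_J(\phi)\le CS_n+\frac2T\,\E D(\phi-\tilde\phi)\le C_1\tau_n^{-1/2}t ,
$$
where $C_1$ does not depend on $A$, $A'$ or $\tau_*$.

All the local time of $\phi$ lies in small cells. By (\ref{improve}), the left side is therefore at least $\frac12A\tau_n^{-1/2}t-A'\tau_n^{-2/3}\xi t$. The choice $A=2C_1+2$ gives $\xi\ge\tau_n^{1/6}/A'$. This inequality also holds when the supposition $\xi\le\tau_n^{1/6}$ fails. Taking the largest allowed $\tau_n$, we conclude that
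\begin{equation}
\label{upper}
\limsup_{t\to\infty}\frac Tt\,\E\log Z_t^*\le p_0-c\,\theta^{1/4}.
\end{equation}
With (\ref{free}), this proves the left inequality in (\ref{law}).

\section{Finite range correction}

Let $\rho=g_{r^2}$. We trade the width of the potential for thermal noise in an auxiliary contact model, and then apply (\ref{upper}) to that model. In the notation of (\ref{deficit}),
\begin{equation}
\label{gauss}
0\le T\,\E\log Z_t^*=\E\Bigl[\int_0^tg_{r^2}(V-h)\,ds-D(h)\Bigr].
\end{equation}
By (\ref{G}) this implies $\E D(h)\le G_{4t}$. Fix a small $\eta\in(0,1)$. For $r$ small enough, choose $n\ge1$ with $r^{6/5}/\eta\le\tau_n<2r^{6/5}/\eta$, and put $T'=r^2/\tau_n$.

Form the partition $\Pi_n$ of the curve $h$. Let $\Sigma$ consist of its small cells and the endpoints of all its cells, and set
$$
v(s)=T'\min\{s,\ \tau_n+\dist(s,\Sigma)\}.
$$
Given $V$ and $h$, take a new Brownian motion $B'$ and solve
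\begin{equation}
dY=\sqrt{T'}\,dB'-\frac{T'-\dot v}{2v}\,Y\,ds,\qquad Y_0=0 .
\end{equation}
The drift vanishes for $s\le\tau_n$, and $Y_s$ is a centered Gaussian of variance $v(s)$.

The auxiliary model has quenched trajectory $V$, contact potential of strength one, temperature $T'$ and a free end. Call its partition function $\hat Z_t$, and use the law of $h+Y$ as a trial measure. Its relative entropy, multiplied by $T'$, equals
$$
D(h)+\int_0^t\frac{(T'-\dot v)^2}{8v}\,ds\ \le\ D(h)+\frac{T'}2\int_0^t\frac{ds}{\tau_n+\dist(s,\Sigma)} .
$$
By (\ref{logsum}), the last term has mean at most $CT'\tau_n^{-1/2}t$.

The mean local time under the trial measure is $\int_0^tg_{v(s)}(V-h)\,ds$. On small cells $v=r^2$ for $s\ge\tau_n$, and on all other cells $|V-h|\ge\sqrt{\tau_n}\ge r^{3/5}$. So this local time is at least
$$
\int_0^tg_{r^2}(V-h)\,ds-\frac1r-t\,g_{r^2}(r^{3/5}).
$$
The Gibbs variational principle and (\ref{gauss}) now give
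$$
T\,\E\log Z_t^*\le T'\,\E\log\hat Z_t+CT'\tau_n^{-1/2}t+t\,g_{r^2}(r^{3/5})+\frac1r .
$$
The auxiliary model has $\kappa=1+T'\in[1,2]$, so (\ref{upper}) gives $\limsup T't^{-1}\E\log\hat Z_t\le p_0-cT'^{1/4}$. Since $\eta r^{4/5}/2<T'\le\eta r^{4/5}$, we obtain from (\ref{free})
\begin{equation}
p\le p_0-\bigl(c\eta^{1/4}-C\eta^{3/2}\bigr)r^{1/5}+g_{r^2}(r^{3/5}).
\end{equation}
Fix $\eta$ so that the bracket is positive. The last term vanishes faster than any power of $r$. This completes the proof of Theorem 2.

\section{Discussion}

For the contact potential we have found, for all $T,\gamma,u>0$ and up to universal factors,
\begin{equation}
q\asymp\frac1{u^2}\Bigl(T+\frac1\gamma\Bigr)^4,\qquad p_0-p\asymp\Bigl(\frac{\gamma T}{1+\gamma T}\Bigr)^{1/4}.
\end{equation}
No other attractive potential of the same strength and finite second moment improves the order of $q$. At every temperature, the retrieval parameter obeys $m\le[1+(192p_0^2u^2\gamma^4)^{-1}]^{-1}<1$.

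The replica estimate (\ref{replica}) of $q$ has the right order for $\gamma T\gtrsim1$ and is too small by a factor of order $(\gamma T)^2$ at low temperature. As $T\to0$, the replica binding energy is too small by a factor of at least $\pi/2$. The difficulty lies in the wave functions of eq.~(54) of \cite{Dot}. They are restrictions of $\exp(-\omega\sum_a|z_a|)$ to orthants, so they jump across the hyperplanes $z_a=0$ and are not eigenfunctions of the replica Hamiltonian. The harmonic calculation of \cite{Dot} is not affected.

By (\ref{free}) and (\ref{upper}), the bounds (\ref{law}) also hold with a free end. They therefore describe the function left undetermined in eq.~(1.29) of \cite{BL}, which we denote by $c_{\rm BL}$. For every ratio of variances $\varrho>0$,
$$
\frac{p_0}{(1+\varrho)^2}-c_{\rm BL}(\varrho)\asymp(1+\varrho)^{-9/4}.
$$

We have not computed $p_0$, nor shown that $(p_0-p)/\theta^{1/4}$ converges as $\theta\to0$ for the contact potential. The second question seems to require a scaling limit of the ground state near its contacts with the stored trajectory.

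\end{document}
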